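\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A copositive dual with zero gap and attainment\\
for every mixed-binary quadratic program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ising solvers can be applied to mixed-binary quadratic programs (MBQPs) through the copositive dual of Burer's completely positive reformulation.
Brown, Bernal Neira, Venturelli and Pavone justified this approach by proving strong duality when the feasible region is nonempty and bounded.
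Without boundedness the gap can be infinite, and even with it the dual optimum need not be attained.
In this paper, we remove both defects by adding variables.
For a problem with $n$ variables, counting one slack per binary variable, we give an explicit completely positive program of order $4n+1$ whose value and dual value both equal the value of the MBQP.
No hypothesis on the data is needed, and both optima are attained whenever the value is finite.
A second construction, of order at most $2(n+1)^4$, is also linear in the objective.
It describes all quadratics that are nonnegative on the feasible region by one copositivity constraint, with no closure operation.
We prove that no finite family of valid inequalities in Burer's original variables achieves this, even for a four-dimensional box.
For rational data the multipliers have polynomial encoding length, so bisection with an exact Ising oracle finds the exact optimal value with polynomial classical work.
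\end{abstract}

\section{Introduction}

Quantum annealers and related devices search for minimizers of quadratic functions of binary variables.
To use such an Ising solver on a problem with constraints and continuous variables, one needs a classical outer algorithm that asks only questions of this form.
Brown, Bernal Neira, Venturelli and Pavone \cite{Brown} obtained one from convex duality.
They write a mixed-binary quadratic program (MBQP) as a completely positive program, following Burer \cite{Burer}, and solve the dual by cutting planes.
The Ising solver is used to test copositivity.

Their main theorem states that there is no duality gap if the MBQP is feasible and its feasible region is bounded.
Cifuentes, Dey and Xu \cite[Theorem 3]{CDX} extended this to convex objectives on unbounded regions.
They also gave an unbounded instance with finite value whose dual is infeasible, and a bounded instance whose dual optimum is not attained.
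In the first case the dual supplies no bound at all.
In the second, the optimal value has no dual certificate, and no bounded search region serves for every accuracy.
A theorem covering all instances must therefore change the formulation.
The question is whether this can be done at modest size while keeping the standard copositive cone, which is the cone that the Ising solver tests.

\paragraph{Contributions}
We show that it can.
\begin{enumerate}
\item We prove strong duality for every MBQP, with attainment on both sides whenever the value is finite, using matrices of order $4n+1$ in place of $n+1$ (Theorem \ref{thm:main}).
The objective may be nonconvex, the feasible region may be unbounded or empty, and arbitrary complementarity constraints are allowed.
The dual has two scalar variables.
\item We prove a copositive Farkas lemma (Theorem \ref{thm:farkas}): a quadratic is nonnegative on the feasible region if and only if an explicit matrix of order at most $2(n+1)^4$ is copositive for some value of one multiplier.
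The matrix is linear in the quadratic and the multiplier.
This gives an exact dual that, like the original one, is linear in the objective.
\item We prove that Theorem \ref{thm:farkas} cannot be matched by adding finitely many valid inequalities to Burer's program (Theorem \ref{thm:nocuts}).
Non-attainment and infinite gaps both persist.
\item For rational data, we obtain an exact version of the hybrid algorithm of \cite{Brown} (Corollary \ref{cor:alg}).
Every certificate of non-copositivity that it finds can be decoded into a feasible solution that beats the tested bound.
\end{enumerate}
The constructions use only linear algebra on the data, and their orders do not depend on the size of the coefficients.
Table \ref{tab:compare} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Result & Hypotheses & Order & Dual attained & Linear in objective\\
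\hline
\cite{Brown} & feasible, bounded & $n+1$ & not always & yes\\
\cite{CDX} & feasible, bounded or convex & $n+1$ & not always & yes\\
Theorem \ref{thm:main} & none & $4n+1$ & whenever finite & no\\
Theorem \ref{thm:farkas} & none & $\le 2(n+1)^4$ & whenever finite & yes\\
\hline
\end{tabular}
\caption{Strong duality results for copositive duals of MBQPs.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

The proof in \cite{Brown} rests on a conic duality theorem of Kim and Kojima \cite{KK}.
Proofs for bounded regions based on a strictly feasible dual point appear in \cite{MGH,CDX}.
Arima, Kim and Kojima \cite{AKK} aggregate the constraints of Burer's program into a single equation, and we use their format.
Bomze et al.\ \cite{BCDL} compare the duals of several such formulations, and Bai, Mitchell and Pang \cite{BMP} study primal exactness with unbounded complementary variables.
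Attainment has recently been studied for particular problems, such as maximum-edge bicliques \cite{EG}, and for semidefinite relaxations of pure binary programs \cite{HX}.
The survey \cite{Survey} notes that the equality of values in \cite{Brown} does not imply attainment.

A second line of work seeks duals that need no constraint qualification.
Facial reduction \cite{BW} gives one, but it changes the cone.
For Burer's program the new dual cone consists of all quadratics that are nonnegative on the feasible region, so the constraints have only been moved into the oracle.
That cone can be expressed through copositivity by listing vertices and extreme rays, or through a triangulation as in \cite{AB}, but these descriptions can be exponentially large.
Ramana \cite{Ramana} gave a polynomial-size exact dual for semidefinite programming that stays within the semidefinite cone, and our results play that role for MBQPs and the copositive cone.
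Kostyukova and Tchemisova \cite{KT} construct extended duals in the opposite direction, starting from a copositive program.

The ingredients of our first construction are classical.
Inserting a least-squares multiplier estimate into a Lagrangian is due to Fletcher \cite{Fletcher}, and penalizing the stationarity residual is due to Di Pillo and Grippo \cite{DG}.
We also use Moreau's proximal step \cite{Moreau} and Hoffman's error bound \cite{Hoffman}.
Adding optimality conditions before lifting is a familiar device; see \cite{Yildirim} for its effect on relaxations.
To our knowledge, what is new is the use of a variable feasible point to make the penalty exact on the whole orthant, and the use of extreme rays to make the certificate linear in the objective at polynomial size.

\paragraph{Organization}
Section \ref{sec:prelim} fixes the notation and the problem class.
Section \ref{sec:method} gives the constructions and states the results with proof sketches, and Section \ref{sec:concl} concludes.
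Complete proofs and an example are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $e_j$ for a standard basis vector, and $\supp x$ for the set of indices of nonzero entries of $x$.
Norms are Euclidean for vectors and spectral for matrices.
For a symmetric matrix $M$ we put $M[z]=z^\top Mz$, and we often define $M$ by giving this form.
The copositive cone $\Cop_N$ consists of the symmetric matrices of order $N$ with $M[z]\ge0$ for all $z\ge0$.
Its dual under the trace inner product is the completely positive cone $\Cop_N^*$, which consists of the finite sums of matrices $zz^\top$ with $z\ge0$.
A vector $z\ge0$ with $M[z]<0$ is a \emph{certificate of non-copositivity}.
A QUBO is the problem of minimizing a quadratic form over binary vectors, and is equivalent to an Ising problem.
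We set $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

\subsection{Problem Setting}
An MBQP minimizes a quadratic subject to $Ax=b$, $x\ge0$, and $x_j\in\{0,1\}$ for $j\in B$.
For each $j\in B$ we add a slack $x_{j'}\ge0$ and the equation $x_j+x_{j'}=1$.
Then $x_j$ is binary exactly when $x_jx_{j'}=0$.
Letting $n$ count all variables after this step, it is enough to treat
\begin{equation}\label{eq:MBQP}\tag{MBQP}
q^*:=\inf_{x\in F}\ q(x),\qquad q(x):=x^\top Qx+2c^\top x,
\end{equation}
where
\[
F:=\{x\in\R^n_{\ge0}\mid Ax=b,\ \beta(x)=0\},\qquad
\beta(x):=\sum_{(i,j)\in E}x_ix_j .
\]
Here $Q$ is symmetric, $A\in\R^{m\times n}$, and $E$ is any set of pairs of indices.
We make no further assumption.
The set $F$ is a finite union of polyhedra.
A quadratic that is bounded below on a nonempty polyhedron attains its minimum there \cite{FW}, so $q^*$ is attained whenever it is finite.

We write $A^+$ for the Moore--Penrose inverse, and put
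\[
P:=I-A^+A,\qquad H:=\begin{pmatrix}A&-b\end{pmatrix},\qquad
C:=\begin{pmatrix}Q&c\\c^\top&0\end{pmatrix},\qquad T_0:=e_{n+1}e_{n+1}^\top .
\]
Thus $P$ is the orthogonal projection onto $\ker A$.

\section{Proposed Methodology}\label{sec:method}

We first give the dual of linear order, and then the dual that is linear in the objective.
After that we explain why variables must be added, and return to the hybrid algorithm.

\subsection{Exact Formulation as a Copositive Program}\label{sec:linear}

The dual in \cite{Brown} attaches a constant multiplier to each linear equation, although different minimizers may require different multipliers.
We let the multiplier depend on the point.
Introduce nonnegative variables
\[
z=(x,t,v,s^+,s^-)\in\R^n\times\R\times\R^n\times\R^n\times\R^n
\]
and the linear expressions
\[
s:=s^+-s^-,\qquad \sigma:=s^++s^-,\qquad
\theta:=t+\one^\top(x+\sigma),\qquad p:=Qx+ct-s .
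\]
The variable $t$ homogenizes the problem, and $s$ is a multiplier for the coordinates of $x$ that vanish.
The vector $v$ is a \emph{witness}: it shows that the zero pattern selected by $s$ is that of a feasible point.
Fix any $\omega>\norm Q$, and define matrices of order $N=4n+1$ by
\begin{align}
T[z]&:=t^2,\notag\\
L[z]&:=C[(x,t)]-2p^\top A^+(Ax-bt)+\omega^{-1}\norm{Pp}^2,\label{eq:L}\\
R[z]&:=\norm{Ax-bt}^2+\norm{Av-b\theta}^2+\sigma^\top(x+v)+\beta(x+v).\label{eq:R}
\end{align}
The extended primal and dual programs are
\begin{align}
&\inf_Z\ \{\ip LZ\mid \ip TZ=1,\ \ip RZ=0,\ Z\in\Cop_N^*\},\label{eq:XCPP}\tag{X-CPP}\\
&\sup_{\gamma,\rho\in\R}\ \{\gamma\mid L-\gamma T+\rho R\in\Cop_N\}.\label{eq:XCOP}\tag{X-COP}
\end{align}

\begin{theorem}[Strong Duality with Attainment]\label{thm:main}
For every instance of \eqref{eq:MBQP}, Problems \eqref{eq:XCPP} and \eqref{eq:XCOP} both have value $q^*\in[-\infty,+\infty]$.
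If $q^*$ is finite, both attain it.

More precisely, there is $\kappa\ge1$, depending only on $(A,b,E)$, such that for every $\gamma\in\R$ and every
\begin{equation}\label{eq:rho}
\rho\ \ge\ 8\kappa^4\bigl(1+\omega+\norm L+|\gamma|\bigr)
\end{equation}
we have
\begin{equation}\label{eq:threshold}
L-\gamma T+\rho R\in\Cop_{4n+1}\quad\Longleftrightarrow\quad\gamma\le q^*.
\end{equation}
For rational $A$ and $b$, an integer $\kappa$ with this property is computable in polynomial time.
\end{theorem}

\begin{proof}[Proof Sketch]
A proximal step from any $x^0\in F$ gives $z\ge0$ with $t=1$, $R[z]=0$ and $L[z]\le q(x^0)$.
Conversely, any $z\ge0$ lies within $O(\sqrt{R[z]})$ of a nonnegative zero of $R$.
The witness lets us restore feasibility without changing $t$.
The last two terms of \eqref{eq:L} pay for the first-order change in the objective, and the remainder is $O(R[z])$.
The full proof is in Appendix \ref{app:main}.
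\end{proof}

On the orthant, $R[z]=0$ is a system of linear equations and complementarity constraints.
Problem \eqref{eq:XCPP} is Burer's reformulation of minimizing $L$ subject to this system and $t=1$, written in the aggregated form of \cite{AKK}.
Expanding the squares in $R$ turns a solution of \eqref{eq:XCOP} into a solution, of equal value, of the dual with one multiplier per constraint.
So Theorem \ref{thm:main} says that, after an explicit rewriting of the MBQP, the duality theorem of \cite{Brown} holds without its hypotheses and with attainment.

\subsection{A Formulation That Is Linear in the Objective}\label{sec:uniform}

The matrix $L$ depends nonlinearly on $(Q,c)$.
This is an obstacle when the quadratic is itself a decision variable, as in robust optimization \cite{MGH}.
To remove it, we split a point $y=(x,t)$ of the cone $\{y\ge0\mid Hy=0\}$ into $d:=n+1$ vectors on extreme rays.
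The support of such a ray consists of one \emph{pivot} index together with the indices of linearly independent columns of $A$.
On those columns, the equations for a multiplier can be solved for every objective.

We regard $\R^n$ as a subspace of $\R^d$ by appending a zero, and let $\beta$ ignore the last coordinate.
The vector $z$ now consists of $v^0\in\R^n$ and, for each $i\in[d]$,
\[
u^i,v^i\in\R^n,\qquad \xi^i,\eta^i\in\R^d,\qquad
s^{ijl,+},s^{ijl,-}\in\R^n\quad(j\in[n],\ l\in[d]).
\]
Its length is $\widehat N=n+2d(n+d+n^2d)\le2(n+1)^4$.
Define the linear expressions
\begin{gather*}
y^i:=u^i+\xi^i,\qquad w^i:=v^i+\eta^i,\qquad y:=\sum_iy^i,\qquad
s^{ijl}:=s^{ijl,+}-s^{ijl,-},\\
\sigma^i:=\sum_{j,l}\bigl(s^{ijl,+}+s^{ijl,-}\bigr),\qquad
\theta:=\one^\top y+\sum_i\one^\top\sigma^i .
\end{gather*}
Here $y^i$ is the $i$th summand, $w^i$ is its witness, and $\xi^i,\eta^i$ are their pivot parts.
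Put
\begin{equation}\label{eq:Rhat}
\begin{aligned}
\widehat R[z]:={}&\norm{Av^0-b\theta}^2+\beta\Bigl(v^0+\sum_i(y^i+w^i)\Bigr)\\
&+\sum_i\Bigl(\norm{Hy^i}^2+\norm{Hw^i}^2+(\one^\top\eta^i-\theta)^2
+\sum_{j,l}\norm{P(y_le_j-s^{ijl})}^2\Bigr)\\
&+\sum_i\Bigl((\sigma^i)^\top(u^i+v^i)
+\sum_{1\le k<l\le d}(\xi^i+\eta^i)_k(\xi^i+\eta^i)_l\Bigr).
\end{aligned}
\end{equation}
For a symmetric matrix $M$ of order $d$, put
\begin{equation}\label{eq:Lhat}
p^i:=\sum_{j\in[n],\,l\in[d]}M_{jl}\,(y_le_j-s^{ijl}),\qquad
\mathcal L(M)[z]:=M[y]-2\sum_i(p^i)^\top A^+Hy^i .
\end{equation}
The map $\mathcal L$ is linear, and $\mathcal L$ and $\widehat R$ depend only on the constraints.

\begin{theorem}[Copositive Farkas Lemma]\label{thm:farkas}
There is $\rho_0$, depending only on $(A,b,E)$, such that the following are equivalent for every symmetric $M$ of order $n+1$:
\begin{enumerate}
\item[(i)] $M[(x,1)]\ge0$ for all $x\in F$;
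\item[(ii)] $\mathcal L(M)+\rho\widehat R\in\Cop_{\widehat N}$ for some $\rho\in\R$;
\item[(iii)] $\mathcal L(M)+\rho_0\norm M\,\widehat R\in\Cop_{\widehat N}$.
\end{enumerate}
For rational $A$ and $b$, $\rho_0$ can be chosen with polynomial encoding length.
Moreover, if $(L,T,R,N)$ is replaced by $(\mathcal L(C),\mathcal L(T_0),\widehat R,\widehat N)$, then \eqref{eq:XCPP} and \eqref{eq:XCOP} again have value $q^*$, and attain it when it is finite.
\end{theorem}

\begin{proof}[Proof Sketch]
Each $x\in F$ has a lift $z\ge0$ with $\widehat R[z]=0$ and $\mathcal L(M)[z]=M[(x,1)]$ for all $M$.
Given any $z\ge0$, we restore the feasibility of each summand while holding its pivot entry fixed.
The correction in \eqref{eq:Lhat} equals the resulting change in $M[y]$ up to $O(\norm M\,\widehat R[z])$.
The full proof is in Appendix \ref{app:farkas}.
\end{proof}

In particular, suppose that $M$ depends affinely on some decision variables.
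Then the semi-infinite constraint (i) can be replaced by the single conic constraint (ii) without losing any feasible decision, including those on the boundary.

\subsection{Necessity of Additional Variables}

One might hope to repair the original dual by adding redundant constraints to Burer's program, such as products of linear constraints or triangle inequalities.
Call a symmetric matrix $G$ of order $n+1$ \emph{valid} if $G[(x,1)]\ge0$ on $F$.
A finite family of valid matrices gives the dual
\begin{equation}\label{eq:cuts}
\sup\Bigl\{\gamma\ \Big|\ C-\gamma T_0-\sum_{k=1}^r\lambda_kG_k\in\Cop_{n+1},\ \lambda\ge0\Bigr\}.
\end{equation}
An equation $\ip GX=g$ of Burer's program corresponds to the two valid matrices $\pm(G-gT_0)$.
Hence \eqref{eq:cuts} covers the dual of \cite{Brown} and every strengthening of it by finitely many valid linear equations and inequalities.

\begin{theorem}[No Finite Repair]\label{thm:nocuts}
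Let $E=\emptyset$.
\begin{enumerate}
\item[(a)] Let $F=\{x\in\R^8_{\ge0}\mid x_i+x_{4+i}=1\ (i\le3),\ x_4+x_8=2\}$.
For every finite family of valid matrices, there is an objective for which \eqref{eq:cuts} has no feasible solution of value $q^*$.
\item[(b)] Let $F=\{x\in\R^9_{\ge0}\mid x_i+x_{4+i}=x_9\ (i\le3),\ x_4+x_8=2x_9\}$.
For every finite family of valid matrices, there is an objective with $q^*=0$ for which \eqref{eq:cuts} is infeasible.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We use a one-parameter family of nonnegative quadratics on the box, none of which is the restriction of a copositive form.
Their zeros move with the parameter, so a given valid inequality can help with at most two of them.
The full proof is in Appendix \ref{app:nocuts}.
\end{proof}

\subsection{Application to Hybrid Algorithms}

For rational data, take $\omega=1+\sum_{i,j}|Q_{ij}|$ and define
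\[
M(\gamma):=L-\gamma T+8\kappa^4\Bigl(1+\omega+\sum_{i,j}|L_{ij}|+|\gamma|\Bigr)R .
\]
By Theorem \ref{thm:main}, $M(\gamma)$ is copositive exactly when $\gamma\le q^*$.
The cutting-plane method therefore reduces to bisection for every MBQP, as it does for the maximum clique problem in \cite{Brown}.

\begin{corollary}[Exact Hybrid Algorithm]\label{cor:alg}
Suppose that the data are rational.
\begin{enumerate}
\item[(a)] For rational $\gamma$, copositivity of $M(\gamma)$ is decided exactly by one QUBO of polynomial size, obtained by binary expansion of $z$.
\item[(b)] With polynomially many such QUBOs and polynomial classical work, one can decide whether \eqref{eq:MBQP} is infeasible or unbounded below, and otherwise compute $q^*$ exactly.
\item[(c)] From any rational certificate of non-copositivity of $M(\gamma)$, one can compute in polynomial time a point $x\in F$ with $q(x)<\gamma$.
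\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:alg}.

\subsection{Discussion}

\paragraph{Computational complexity}
That $q^*$ can be computed with an NP oracle already follows from \cite{Vavasis}.
The point of Corollary \ref{cor:alg} is that the copositive scheme itself does so, with a search interval, multiplier and grid computed from the input.

\paragraph{Precision}
The multiplier and the grid need polynomially many bits, so the QUBO coefficients may span an exponential range.
We report no experiments and make no claim about performance on present hardware.

\paragraph{Heuristic solvers}
Part (b) requires correct answers about the sign of the QUBO minimum.
Part (c) does not: any sample of negative energy gives a feasible solution, whether or not it is a ground state.

\section{Conclusions}\label{sec:concl}

Every MBQP has an explicit copositive dual of linear order with no gap, and this dual attains its value whenever the value is finite.
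At order $O(n^4)$, the same holds for a dual that is linear in the objective.
Finitely many valid inequalities in the original variables cannot give this.
We do not know whether the exponent four can be lowered.
We also do not know whether polynomial order is possible for continuous problems if the added variables may be subject only to linear equations, without complementarity.

\section{Appendix}

\subsection{Proof of strong duality}\label{app:main}

We use Hoffman's bound \cite{Hoffman} in the following form.
For every matrix $D$ there is a constant $h(D)$ such that, for every vector $f$ and index set $I$ for which
$\mathcal P=\{z'\ge0\mid Dz'=f,\ z'_I=0\}$ is nonempty,
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(z,\mathcal P)\le h(D)\bigl(\norm{Dz-f}+\norm{z_I}\bigr)
\qquad\text{for all }z\ge0 .
\end{equation}
For rational $D$, an integer $h(D)$ is computable in polynomial time, by \cite[Theorem 10.5]{Schrijver} together with Cramer's rule and Hadamard's inequality.

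After their products are expanded, both \eqref{eq:R} and \eqref{eq:Rhat} have the form
\begin{equation}\label{eq:penalty}
\Phi[z]=\norm{Dz}^2+\sum_{(i,j)\in\mathcal E}z_iz_j,\qquad z\in\R^N,
\end{equation}
where $\mathcal E$ is a list of index pairs, possibly with repetitions, and $D$ depends only on $A$ and $b$.
For the form under consideration, fix
\[
\kappa\ \ge\ \max\bigl\{1,\ (1+\sqrt N)\,h(D),\ \norm H\,h(A)\bigr\}.
\]
For rational data, such an integer is computable in polynomial time.
The next three lemmas serve both constructions.

\begin{lemma}[Rounding]\label{lem:round}
Let $z\ge0$ and $\eps=\sqrt{\Phi[z]}$.
There is $\bar z\ge0$ with $\Phi[\bar z]=0$ and $\norm{z-\bar z}\le\kappa\eps$.
\end{lemma}

\begin{proof}
Let $I=\{i\mid z_i\le\eps\}$.
Each product in \eqref{eq:penalty} is at most $\eps^2$, so $I$ meets every pair in $\mathcal E$.
Hence $\Phi$ vanishes on $\{z'\ge0\mid Dz'=0,\ z'_I=0\}$, which contains $0$.
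Let $\bar z$ be the projection of $z$ onto this set.
Since $\norm{Dz}\le\eps$ and $\norm{z_I}\le\sqrt N\eps$, the bound follows from \eqref{eq:hoffman}.
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Let $f$ be a column of $-H$.
Suppose that $\bar u,\bar v\ge0$ satisfy $A\bar u=\bar\alpha f$ and $A\bar v=\bar\theta f$, with $\bar\theta>0$.
For every $\alpha\ge0$ there is $\hat u\ge0$ with
\[
A\hat u=\alpha f,\qquad \supp\hat u\subseteq\supp(\bar u+\bar v),\qquad
\norm{\hat u-\bar u}\le\kappa|\alpha-\bar\alpha| .
\]
\end{lemma}

\begin{proof}
The nonnegative vectors satisfying the first two conditions form a polyhedron, which contains $\alpha\bar v/\bar\theta$.
Let $\hat u$ be the projection of $\bar u$ onto it, and apply \eqref{eq:hoffman} with $\norm f\le\norm H$.
\end{proof}

\begin{lemma}[Homogenization]\label{lem:hom}
Let $\hat y,\tilde y\in\ker H$ be nonnegative, with $\supp\hat y\subseteq\supp\tilde y$, $\beta(\tilde y)=0$ and $\tilde y_{n+1}>0$.
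If $M[(x,1)]\ge0$ for all $x\in F$, then $M[\hat y]\ge0$.
\end{lemma}

\begin{proof}
For $\delta>0$, the vector $\hat y+\delta\tilde y$ lies in $\ker H$ and has the same support as $\tilde y$.
It is therefore a positive multiple of $(x,1)$ for some $x\in F$.
Let $\delta\to0$.
\end{proof}

For the rest of this subsection we use the variables of Section \ref{sec:linear}.

\begin{lemma}[Upper Bound]\label{lem:upper}
For every $x^0\in F$ there is $z\ge0$ with $T[z]=1$, $R[z]=0$ and $L[z]\le q(x^0)$.
\end{lemma}

\begin{proof}
Since $Q+\omega I$ is positive definite and $F$ is closed, the function $q(x)+\omega\norm{x-x^0}^2$ has a minimizer $x$ on $F$.
All points sufficiently close to $x$ in the affine space
\[
\{x'\mid Ax'=b,\ \supp x'\subseteq\supp x\}
\]
belong to $F$.
The gradient at $x$ is thus orthogonal to the directions of this space, so
\[
Qx+c+\omega(x-x^0)=A^\top\mu+s
\]
for some $\mu$ and some $s$ that vanishes on $\supp x$.

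Let $s^\pm$ be the positive and negative parts of $s$, and let $t=1$.
This determines $\theta$, and we put $v=\theta x$.
Every term of \eqref{eq:R} then vanishes.
Also $p=A^\top\mu-\omega(x-x^0)$ and $x-x^0\in\ker A$, so $Pp=-\omega(x-x^0)$.
Therefore
\[
L[z]=q(x)+\omega\norm{x-x^0}^2\le q(x^0).\qedhere
\]
\end{proof}

\begin{lemma}[Lower Bound]\label{lem:lower}
If $\gamma\le q^*$ and $\rho$ satisfies \eqref{eq:rho}, then $L-\gamma T+\rho R$ is copositive.
\end{lemma}

\begin{proof}
Let $z\ge0$ and $\eps=\sqrt{R[z]}$, and take $\bar z$ from Lemma \ref{lem:round}.
Bars denote quantities evaluated at $\bar z$.

\emph{Case 1: $\bar\theta=0$.}
Then $\bar x$, $\bar t$ and $\bar s^\pm$ vanish, so $\norm{(x,t,s^+,s^-)}\le\kappa\eps$.
The form $L-\gamma T$ does not involve $v$.
Hence
\[
(L-\gamma T)[z]\ge-(\norm L+|\gamma|)\kappa^2\eps^2\ge-\rho R[z].
\]

\emph{Case 2: $\bar\theta>0$.}
We have $A\bar x=b\bar t$ and $A\bar v=b\bar\theta$.
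Lemma \ref{lem:repair}, with $f=b$ and $\alpha=t$, gives $\hat x\ge0$ such that $A\hat x=bt$ and $\supp\hat x\subseteq\supp(\bar x+\bar v)$.
The step $a:=\hat x-x$ satisfies
\[
\norm a\le\kappa|t-\bar t|+\norm{\bar x-x}\le2\kappa^2\eps .
\]
Since $Qx+ct=p+s$,
\begin{equation}\label{eq:expand}
C[(\hat x,t)]=C[(x,t)]+2p^\top a+2s^\top a+Q[a].
\end{equation}

We bound the last three terms.
From $a=Pa+A^+Aa$ and $Aa=-(Ax-bt)$,
\[
2p^\top a=2(Pp)^\top a-2p^\top A^+(Ax-bt)
\le\omega^{-1}\norm{Pp}^2+\omega\norm a^2-2p^\top A^+(Ax-bt).
\]
Next, let $J=\supp\bar\sigma$.
For $j\in J$ we have $\bar x_j+\bar v_j=0$, so $\hat x_j=0$ and $a_j=-x_j$.
For $j\notin J$ we have $\bar s_j^\pm=0$, and $|s_j|\le\max(s_j^+,s_j^-)$.
The part of $s$ outside $J$ therefore has norm at most $\kappa\eps$, and
\[
|s^\top a|\le\sigma^\top x+\kappa\eps\norm a\le3\kappa^3\eps^2 .
\]
Finally, $Q[a]\le\omega\norm a^2$.
Substituting these bounds in \eqref{eq:expand} gives
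\begin{equation}\label{eq:key}
C[(\hat x,t)]\le L[z]+(8\omega\kappa^4+6\kappa^3)\eps^2\le L[z]+\rho R[z].
\end{equation}

So far we have not used $\gamma\le q^*$.
It allows us to apply Lemma \ref{lem:hom} with $M=C-\gamma T_0$, $\hat y=(\hat x,t)$ and $\tilde y=(\bar x+\bar v,\bar t+\bar\theta)$.
This gives $C[(\hat x,t)]\ge\gamma t^2$, and with \eqref{eq:key} the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $L-\gamma T+\rho R$ is copositive for some $\rho$.
Evaluating it at the vectors of Lemma \ref{lem:upper} gives $\gamma\le q(x^0)$ for all $x^0\in F$, that is, $\gamma\le q^*$.
Together with Lemma \ref{lem:lower}, this proves \eqref{eq:threshold}.
It also shows that \eqref{eq:XCOP} has value $q^*$, attained at $\gamma=q^*$ when $q^*$ is finite.

By weak duality, \eqref{eq:XCPP} has value at least $q^*$.
For each $x^0\in F$, Lemma \ref{lem:upper} gives a feasible matrix $zz^\top$ of value at most $q(x^0)$.
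So the value is $q^*$.
When $q^*$ is finite, it is attained by taking $x^0$ optimal.
\end{proof}

\subsection{Proof of the copositive Farkas lemma}\label{app:farkas}

We now use the variables of Section \ref{sec:uniform}, and the constant $\kappa$ belonging to $\widehat R$.

\begin{lemma}[Lifting]\label{lem:lift}
For every $x\in F$ there is $z\ge0$ such that $\widehat R[z]=0$ and $\mathcal L(M)[z]=M[(x,1)]$ for all $M$.
\end{lemma}

\begin{proof}
The cone $\{y\ge0\mid Hy=0\}$ is pointed and contains $(x,1)$.
By Carath\'eodory's theorem, $(x,1)=\sum_{i=1}^d\alpha_ir^i$ with $\alpha_i\ge0$, where each $r^i$ generates an extreme ray and $\supp r^i\subseteq\supp(x,1)$.
If fewer than $d$ rays are needed, we repeat one with coefficient zero.

Choose a pivot $\pi_i\in\supp r^i$, taking $\pi_i=d$ whenever $r^i_d>0$.
Rescale so that $r^i_{\pi_i}=1$, and put $J_i=\supp r^i\setminus\{\pi_i\}\subseteq[n]$.
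By extremality, every vector of $\ker H$ supported in $\supp r^i$ is a multiple of $r^i$.
Hence the columns of $A$ indexed by $J_i$ are linearly independent.

Write $y=(x,1)$.
By this independence, for all $i,j,l$ there is $\mu^{ijl}$ such that
\[
s^{ijl}:=y_le_j-A^\top\mu^{ijl}
\]
vanishes on $J_i$.
Let $s^{ijl,\pm}$ be its positive and negative parts.
Then $P(y_le_j-s^{ijl})=0$, and $\sigma^i$ vanishes on $J_i$.
With $\theta=\one^\top y+\sum_i\one^\top\sigma^i$, put
\[
u^i=\alpha_i(r^i-e_{\pi_i}),\quad \xi^i=\alpha_ie_{\pi_i},\quad
v^i=\theta(r^i-e_{\pi_i}),\quad \eta^i=\theta e_{\pi_i},\quad v^0=\theta x .
\]
Now $y^i=\alpha_ir^i$ and $w^i=\theta r^i$, so all squares in \eqref{eq:Rhat} vanish.
The last line of \eqref{eq:Rhat} vanishes because $u^i,v^i$ are supported in $J_i$ and $\xi^i,\eta^i$ in $\{\pi_i\}$.
The $\beta$ term vanishes because its argument is supported in $\supp(x,1)$.
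Finally, $Hy^i=0$ for all $i$, so $\mathcal L(M)[z]=M[y]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:farkas}]
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma \ref{lem:lift}.
Assume (i).
By homogeneity we may suppose $\norm M=1$, so that $|M_{jl}|\le1$.
Let $z\ge0$ and $\eps=\sqrt{\widehat R[z]}$.
We must show that $\mathcal L(M)[z]\ge-O(\eps^2)$.
Throughout, the constants in $O(\cdot)$ are bounded by fixed polynomials in $n$, $\kappa$, $\norm H$ and $\norm{A^+}$.
This will also prove the claim on the encoding length of $\rho_0$.

Put $g^i:=\sum_{j,l}M_{jl}s^{ijl}$.
The first $n$ coordinates of $My$ form the vector $p^i+g^i$, and $|g^i|\le\sigma^i$ entrywise.
From the definitions of $\theta$ and $\widehat R$,
\begin{equation}\label{eq:sizes}
\norm y,\ \norm{y^i},\ \norm{My},\ \norm{p^i}\le\theta,\qquad \norm{Pp^i}=O(\eps).
\end{equation}
Take $\bar z$ from Lemma \ref{lem:round}, so that $|\theta-\bar\theta|=O(\eps)$.
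If $\bar\theta=0$, then \eqref{eq:sizes} gives $|\mathcal L(M)[z]|=O(\theta^2)=O(\eps^2)$, and we are done.
Assume from now on that $\bar\theta>0$.

\emph{Step 1: repairing the summands.}
For each $i$, the vector $\bar\xi^i+\bar\eta^i$ has at most one nonzero entry, and $\one^\top\bar\eta^i=\bar\theta$.
So there is an index $\pi_i$ with $\bar\eta^i=\bar\theta e_{\pi_i}$ and $\bar\xi^i=\bar\xi^i_{\pi_i}e_{\pi_i}$.
With $f=-He_{\pi_i}$, the equations $H\bar y^i=H\bar w^i=0$ read
\[
A\bar u^i=\bar\xi^i_{\pi_i}f,\qquad A\bar v^i=\bar\theta f .
\]
Apply Lemma \ref{lem:repair} with $\alpha=\xi^i_{\pi_i}$ to obtain $\hat u^i$, and put
\[
\hat y^i:=\hat u^i+\xi^i_{\pi_i}e_{\pi_i},\qquad \hat y:=\sum_i\hat y^i .
\]
Then $\hat y^i\ge0$, $H\hat y^i=0$ and $\supp\hat y^i\subseteq\supp(\bar y^i+\bar w^i)$.
Lemma \ref{lem:hom}, with $\tilde y=(\bar v^0,\bar\theta)+\sum_i(\bar y^i+\bar w^i)$, gives
\begin{equation}\label{eq:nonneg}
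M[\hat y]\ge0 .
\end{equation}

\emph{Step 2: bounding the displacement.}
Write $\hat y^i-y^i=a^i-\zeta^i$, where $a^i:=\hat u^i-u^i$ and $\zeta^i:=\xi^i-\xi^i_{\pi_i}e_{\pi_i}\ge0$.
We claim that
\begin{equation}\label{eq:four}
\norm{a^i}\le2\kappa^2\eps,\qquad \norm{\zeta^i}\le\kappa\eps,\qquad
\theta\norm{\zeta^i}=O(\eps^2),\qquad (\sigma^i)^\top|a^i|=O(\eps^2).
\end{equation}
The first bound follows from Lemmas \ref{lem:round} and \ref{lem:repair}.
The second holds because $\bar\xi^i$ vanishes outside $\pi_i$.

For the third, the last sum in \eqref{eq:Rhat} gives $\eta^i_{\pi_i}\norm{\zeta^i}\le\eta^i_{\pi_i}\one^\top\zeta^i\le\eps^2$.
Moreover $|\theta-\eta^i_{\pi_i}|=O(\eps)$, since $\bar\theta=\bar\eta^i_{\pi_i}$.
Combining these with the second bound proves the third.

For the fourth, consider a coordinate $k$.
If $\bar\sigma^i_k>0$, then $\bar u^i_k+\bar v^i_k=0$, so $\hat u^i_k=0$ and $|a^i_k|=u^i_k$.
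These coordinates contribute at most $(\sigma^i)^\top u^i\le\eps^2$.
If $\bar\sigma^i_k=0$, then $\sigma^i_k$ and $|a^i_k|$ are both $O(\eps)$.

\emph{Step 3: cancelling the first-order term.}
Since $H\hat y^i=0$, we have $Aa^i=H\zeta^i-Hy^i$.
Using $a^i=Pa^i+A^+Aa^i$, we get
\begin{align*}
(My)^\top(\hat y^i-y^i)
&=(p^i+g^i)^\top a^i-(My)^\top\zeta^i\\
&=-(p^i)^\top A^+Hy^i\\
&\qquad+\Bigl[(Pp^i)^\top a^i+(p^i)^\top A^+H\zeta^i+(g^i)^\top a^i-(My)^\top\zeta^i\Bigr].
\end{align*}
Each term in the bracket is $O(\eps^2)$ by \eqref{eq:sizes} and \eqref{eq:four}.
Also $\norm{\hat y-y}=O(\eps)$.
Summing over $i$ gives
\[
M[\hat y]=M[y]+2(My)^\top(\hat y-y)+M[\hat y-y]=\mathcal L(M)[z]+O(\eps^2).
\]
With \eqref{eq:nonneg}, this proves (iii).

For the last assertion, apply the equivalence to $M=C-\gamma T_0$.
By linearity, $\mathcal L(C)-\gamma\mathcal L(T_0)+\rho\widehat R$ is copositive for some $\rho$ exactly when $\gamma\le q^*$.
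This settles the dual.
For the primal, weak duality gives the lower bound $q^*$, and Lemma \ref{lem:lift} gives a feasible matrix $zz^\top$ of value $q(x)$ for every $x\in F$.
\end{proof}

\subsection{Proof that no finite repair exists}\label{app:nocuts}

Let $\mathcal B=[0,1]^3\times[0,2]$.
For $u\in\R^4$ put
\[
y(u):=(u_1,u_2,u_3,u_4,\,1-u_1,\,1-u_2,\,1-u_3,\,2-u_4,\,1),\qquad S:=u_1+u_2+u_3 .
\]
Call a polynomial $g(u)$ \emph{extendable} if $g(u)=W[y(u)]$ identically for some $W\in\Cop_9$.
Extendable polynomials form a convex cone, which contains each $u_i(1-u_i)$, $i\le3$.
For $0<\alpha<1$, let
\[
q_\alpha(u):=(u_4-S+1+\alpha)^2-\frac{\alpha^2}{2}(S-2)(S-3)+\sum_{i=1}^3u_i(1-u_i).
\]
Other continuous families of valid inequalities for a box appear in \cite{AP}.

The function $q_\alpha$ is nonnegative on $\mathcal B$.
Indeed, it is concave in each of $u_1,u_2,u_3$ separately, so it suffices to check binary values of these variables.
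For $S=2$ and $S=3$ it is a square.
For $S=1$ it equals $(u_4+\alpha)^2-\alpha^2\ge0$.
For $S=0$ it is at least $(1+\alpha)^2-3\alpha^2>0$.
It vanishes on the set $Z_\alpha\subset\mathcal B$ of the seven points with $(u_1,u_2,u_3)\in\{0,1\}^3$ and
\[
(S,u_4)\in\{(1,0),\ (2,1-\alpha),\ (3,2-\alpha)\}.
\]

\begin{lemma}\label{lem:notext}
No $q_\alpha$ is extendable.
\end{lemma}

\begin{proof}
Suppose that $q_\alpha(u)=W[y(u)]$ with $W$ copositive.
The points
\[
u^{(1)}=(1,0,0,0),\quad u^{(2)}=(0,1,1,1-\alpha),\quad
u^{(3)}=(0,1,0,0),\quad u^{(4)}=(1,0,1,1-\alpha)
\]
lie in $Z_\alpha$ and satisfy $u^{(1)}+u^{(2)}=u^{(3)}+u^{(4)}$.
Since $y$ is affine, the vectors $w^k:=Wy(u^{(k)})$ satisfy $w^1+w^2=w^3+w^4$.

Each $y(u^{(k)})$ minimizes $W[\cdot]$ over the orthant, so $w^k$ vanishes on its support.
In particular $w^1_1=w^4_1=0$, whence $w^2_1=w^3_1$.
Likewise $w^2_5=w^3_5=0$.
As $\partial_1q_\alpha(u^{(k)})=2(w^k_1-w^k_5)$, this derivative takes the same value at $u^{(2)}$ and $u^{(3)}$.
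But direct differentiation gives the values $1+\alpha^2/2$ and $1-2\alpha+3\alpha^2/2$, which differ by $\alpha(2-\alpha)\ne0$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $g$ have degree at most two and be nonnegative on $\mathcal B$.
If $g$ vanishes on $Z_\alpha$ for three values of $\alpha$, then $g$ is extendable.
\end{lemma}

\begin{proof}
Consider the lines parallel to the $u_4$-axis over $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ and $(1,1,1)$.
On each of them $g$ has three zeros, so it vanishes there identically.
Thus $g$ has no $u_4^2$ term.
The coefficient of $u_4$ is an affine function of $(u_1,u_2,u_3)$ that vanishes at four affinely independent points, so it is zero.
We can therefore write
\[
g=\sum_{i=1}^3c_iu_i(1-u_i)+g_0(u_1,u_2,u_3),
\]
with $g_0$ multilinear of degree at most two.
Since $g_0$ vanishes at the seven nonzero points of $\{0,1\}^3$, it is a multiple of $(1-u_1)(1-u_2)(1-u_3)$.
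Its degree forces $g_0=0$.
Finally $c_i=4g(e_i/2)\ge0$, so $g$ is extendable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nocuts}]
Let $g_1,\dots,g_r$ have degree at most two and be nonnegative on $\mathcal B$.
We claim that there is $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:claim}
q_\alpha-\sum_k\lambda_kg_k\quad\text{is not extendable for any }\lambda\ge0 .
\end{equation}
By Lemma \ref{lem:three}, after excluding at most $2r$ values we can choose $\alpha$ so that every $g_k$ vanishing on $Z_\alpha$ is extendable.
Suppose that the difference in \eqref{eq:claim} is extendable.
It is then nonnegative on $Z_\alpha$, so every $g_k$ with $\lambda_k>0$ vanishes on $Z_\alpha$ and is extendable.
Hence $q_\alpha$ is a sum of extendable polynomials, contrary to Lemma \ref{lem:notext}.
This proves the claim.

(a) Here $F\times\{1\}=y(\mathcal B)$.
Apply the claim to $g_k(u)=G_k[y(u)]$, and take the objective $q(x)=q_\alpha(x_1,\dots,x_4)-q_\alpha(0)$.
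Then $q^*=-q_\alpha(0)$ and $(C-q^*T_0)[y(u)]=q_\alpha(u)$.
A solution of \eqref{eq:cuts} with $\gamma=q^*$ would contradict \eqref{eq:claim}.

(b) Here $F$ consists of the nonnegative multiples of points of $y(\mathcal B)$.
Let $G_k'$ be the leading $9\times9$ block of $G_k$.
For $u\in\mathcal B$,
\[
g_k(u):=G_k'[y(u)]=\lim_{\tau\to\infty}\tau^{-2}\,G_k[(\tau y(u),1)]\ge0 .
\]
Apply the claim to these $g_k$.
Take $c=0$ and any symmetric $Q$ with $Q[y(u)]=q_\alpha(u)$, so that $q^*=0$.
If \eqref{eq:cuts} were feasible, the leading block $Q-\sum_k\lambda_kG_k'$ of its matrix would be copositive.
This contradicts \eqref{eq:claim}.
\end{proof}

\subsection{Exact discretization of the copositivity checks}\label{app:alg}

The following estimate is standard in substance; compare \cite{MK,Vavasis}.

\begin{lemma}\label{lem:grid}
Let $W$ be a symmetric integer matrix of order $N$ with entries of absolute value at most $\mu$, where $\mu\ge1$.
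Let $K>(N\mu)^{N+2}$ be an integer.
If $W$ is not copositive, then $W[z]<0$ for some $z\in\{0,1/K,\dots,1\}^N$.
\end{lemma}

\begin{proof}
Among the minimizers of $W[\cdot]$ on $[0,1]^N$, choose $z$ for which $I=\{i\mid0<z_i<1\}$ is smallest.
Then $W[z]<0$ and $(Wz)_I=0$.
The principal submatrix $W_{II}$ is nonsingular, since moving along a vector in its kernel would preserve the value and shrink $I$.

Let $\Delta=|\det W_{II}|\le(N\mu)^N$, with $\Delta=1$ if $I$ is empty.
By Cramer's rule, $\Delta z$ is integral.
Thus $W[z]=\sum_{i:\,z_i=1}(Wz)_i$ is a negative integer multiple of $1/\Delta$.
Rounding $z$ to the nearest grid point changes each product $z_iz_j$ by at most $1/K$.
It therefore changes $W[z]$ by at most $N^2\mu/K<1/\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
(a) The matrices $A^+$ and $M(\gamma)$ are rational and computable in polynomial time.
Clear denominators and apply Lemma \ref{lem:grid} with $K=2^k-1$; a polynomially bounded $k$ suffices.
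Writing each $Kz_i$ with $k$ bits, as in \cite{Brown}, gives a QUBO in $k(4n+1)$ variables.
Its minimum is negative exactly when $M(\gamma)$ is not copositive.

(b) A rational quadratic program that has a minimizer has one of polynomial encoding length \cite{Vavasis}.
Apply this to the polyhedra that make up $F$.
We obtain an integer $U$, computable in polynomial time, that bounds the absolute values of the numerator and denominator of $q^*$ whenever $q^*$ is finite.
By \eqref{eq:threshold}, $q^*=+\infty$ exactly when $M(U+1)$ is copositive, and $q^*=-\infty$ exactly when $M(-U-1)$ is not.
In the remaining case, $O(\log U)$ bisection steps confine $q^*$ to an interval of length less than $1/(2U^2)$.
That interval contains only one fraction with denominator at most $U$, and continued fractions recover it in polynomial time \cite[Chapter 6]{Schrijver}.

(c) Let $z\ge0$ be rational with $M(\gamma)[z]<0$, and follow the proof of Lemma \ref{lem:lower} up to \eqref{eq:key}.
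That part does not use $\gamma\le q^*$.
Case 1 cannot occur, because it gives $M(\gamma)[z]\ge0$.
The set $I$ of Lemma \ref{lem:round} is found by comparing each $z_i^2$ with $R[z]$.
The vectors $\bar z$ and $\hat x$ are projections onto rational polyhedra, so they can be computed exactly in polynomial time by convex quadratic programming \cite{KTK}.

By \eqref{eq:key}, $C[(\hat x,t)]<\gamma t^2$.
If $t>0$, return $\hat x/t\in F$.
If $t=0$, then $Q[\hat x]<0$, and
\[
\frac{\bar x+\bar v}{\bar t+\bar\theta}+\tau\hat x\in F\qquad\text{for all }\tau\ge0 .
\]
Along this ray, $q$ is a rational quadratic in $\tau$ with negative leading coefficient.
A value of $\tau$ with $q<\gamma$ is computed directly from its coefficients.
\end{proof}

\subsection{Illustrative example}

Cifuentes, Dey and Xu \cite{CDX} show that the problem
\[
\min\{x_1^2-x_2^2\mid x_1-x_2=0,\ x\ge0\}
\]
has value $0$, while the dual of its Burer reformulation is infeasible.
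Take $\omega=2$, and write $\delta=x_1-x_2$ and $r=\delta-s_1-s_2$.
Then $A^+=(1/2,-1/2)^\top$, and \eqref{eq:L} and \eqref{eq:R} give, for $z\ge0$,
\[
L[z]=(s_1-s_2)\delta+\frac{r^2}{4},\qquad
R[z]\ge\delta^2+|s_1|x_1+|s_2|x_2 .
\]
If $\delta\ge0$, then $\delta\le x_1$ and
\[
L[z]=2s_1\delta+(r/2+\delta)^2-2\delta^2\ge-2R[z].
\]
If $\delta\le0$, then $|\delta|\le x_2$ and
\[
L[z]=-2s_2\delta+(\delta-r/2)^2\ge-2R[z].
\]
Hence $L+2R$ is copositive, and $(\gamma,\rho)=(0,2)$ is an optimal solution of \eqref{eq:XCOP}.

\end{document}
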